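# Optimal Recovery of Vector Fields on Manifolds from Sparse Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a vector field on an unknown manifold can be estimated from one unweighted directed graph. In the generative model of Perrault-Joncas and Meilă, $n$ hidden points on a $d$-dimensional manifold are linked at range $\epsilon$, and the field biases the direction of each link. The mean degree is of order $k=n\epsilon^d$. For $\log^2 n\lesssim k\le n^{2/(d+2)}$, we prove that the minimax error for jointly recovering the embedding, the metric, the density and a $C^s$ vector field is of order
$$\min\{1,(nk\epsilon^2)^{-s/(2s+d)}\}+\epsilon/\sqrt k .$$
The first term cannot be improved even if all the hidden positions are revealed. The rate is attained by a new polynomial time algorithm, throughout a range of degrees that lies below the reach of pointwise consistency results for graph Laplacians.

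## 1 Motivation

Graph Laplacians give manifold learning its statistical foundation: they converge to differential operators, from which geometry and density can be read (Coifman and Lafon, 2006). Perrault-Joncas and Meilă (2011, 2014) brought directed graphs into this picture. They explained the asymmetry of a graph by a vector field on the manifold, computed the limits of the resulting integral operators, and derived a spectral algorithm. Their guiding question was whether every component of the generative process can be consistently recovered from the graph.

Their analysis is at the population level. Later finite sample results for directed graphs (Ting et al., 2010; Hashimoto et al., 2015; Yuan et al., 2022; Debaussart-Joniec et al., 2026) rest on convergence of the graph operator at each node. That requires degrees well above $n^{2/(d+2)}$. Social and citation networks are far sparser, and they record only whether a link is present.

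Two difficulties appear in a sparse graph. The direction of an edge is nearly a fair coin toss, so the field can be seen only by pooling many edges. Moreover, the displacement along each edge must itself be estimated, and a node of degree $k$ can be located only to a fraction $k^{-1/2}$ of an edge length. When these errors are correlated with other quantities computed from the same graph, they can leave a bias of order $1/k$ that pooling does not remove.

We show that this bias can be avoided, and we determine the optimal rate of recovery. Section 2 defines the problem, Section 3 states the result, and Section 4 gives the algorithm. Section 5 discusses earlier work, and the Appendix contains the proofs.

## 2 Model and Problem Definition

Let $\mathcal M\subset\mathbb R^D$ be a smooth, closed, connected manifold of dimension $d$, with the induced metric and volume $dx$. Let $x_1,\dots,x_n$ be independent draws from a smooth positive density $p$ on $\mathcal M$. Neither $\mathcal M$, nor $p$, nor the points are observed.

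### 2.1 Choice of kernel

Let $h:\mathbb R\to[0,\frac12]$ be smooth and supported in $[-1,1]$, with $h(0)>0$. Its moments are
$$m_0=\int_{\mathbb R^d}h(|u|^2)\,du,\qquad m_2=\int_{\mathbb R^d}u_1^2\,h(|u|^2)\,du .$$
Fix an integer $s\ge2$ and $B>0$. Let $\mathbf r(x,y)=\mathbf r(y,x)\in\mathbb R^D$ satisfy $\|\mathbf r\|_{C^s(\mathcal M\times\mathcal M)}\le B$. The *vector field* $\mathbf r(x)$ is the tangential part of $\mathbf r(x,x)$.

We observe an adjacency matrix $A$. Given the points, its off-diagonal entries are independent Bernoulli variables with
$$\Pr(A_{ij}=1)=h\!\left(\frac{|x_i-x_j|^2}{\epsilon^2}\right)\bigl(1+\omega(x_i,x_j)\bigr),\qquad \omega(x,y)=\tfrac12\,\mathbf r(x,y)\cdot(y-x).\tag{1}$$
This is the kernel of Perrault-Joncas and Meilă, with a compactly supported profile, used as a link probability. Our $\epsilon^2$ is their $\epsilon$. We write
$$k=n\epsilon^d,\qquad N=nk\epsilon^2=n^2\epsilon^{d+2}.$$

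### 2.2 What is to be recovered

A graph has no coordinates, so we describe the model through an embedding. Let $\mathcal E(K,\Lambda)$ be the set of maps $\Psi:\mathcal M\to\mathbb R^K$ with
$$\|\Psi\|_{C^{s+1}}\le\Lambda,\qquad |\Psi(x)-\Psi(y)|\ge|x-y|/\Lambda .$$
In these coordinates the field is $R=d\Psi\,\mathbf r$ and the dual metric is $G=d\Psi\,d\Psi^{\mathsf T}$. The set $\Psi(\mathcal M)$, together with $G$, $p$ and $R$, determines the manifold, density and field up to isometry.

An estimator returns these four quantities at every node. Its loss is
$$\mathrm{Loss}^2=\inf_{\Psi\in\mathcal E(K,\Lambda)}\frac1n\sum_{i=1}^n\Bigl(|\hat\Psi_i-\Psi(x_i)|^2+|\hat R_i-R(x_i)|^2+|\hat G_i-G(x_i)|^2+|\hat p_i-p(x_i)|^2\Bigr).$$

### 2.3 From kernel to transport operator

Set
$$w(x,y)=\epsilon^{-d}h(|x-y|^2/\epsilon^2),\qquad q(x)=\int w(x,y)p(y)\,dy,\qquad \pi(x,y)=\frac{w(x,y)p(y)}{q(x)}.$$
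The transport operator $P\psi(x)=\int\pi(x,y)\psi(y)\,dy$ is a self-adjoint contraction on $L^2(\mu)$, where $d\mu=qp\,dx$. With $\beta=1-\epsilon^2$, define
$$\mathcal L=\frac{I-\beta P}{\epsilon^2},\qquad T=\mathcal L^{-1}P=\epsilon^2\sum_{t\ge1}\beta^{t-1}P^t.\tag{2}$$
The operator $\mathcal L$ approximates the identity minus a weighted Laplacian, and $T$ is a Markov operator. Our coordinates will be obtained by applying $T$ several times to rough functions.

## 3 The Limits of Recovery

Constants may depend on $\mathcal M,p,h,s,B$, but not on $n,\epsilon,\mathbf r$. Throughout, $n$ is sufficiently large and $\epsilon$ is sufficiently small.

**Theorem 1.**

*(a) There are constants $K,\Lambda,C$, and tuning constants for Algorithm 1, such that if $k\ge C\log^2n$ and $N\ge1$, its output satisfies*
$$\sup_{\mathbf r}\mathbb E\,\mathrm{Loss}^2\le C\left[\Bigl(\frac1N+\frac1n\Bigr)^{\frac{2s}{2s+d}}+\frac{\epsilon^2}{k}+\epsilon^4\right].$$

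*(b) For every $K,\Lambda$ there is $c>0$ such that if $1\le k\le\epsilon^{-2}$, every estimator satisfies*
$$\sup_{\mathbf r}\mathbb E\,\mathrm{Loss}^2\ge c\left[\min\Bigl\{1,N^{-\frac{2s}{2s+d}}\Bigr\}+\frac{\epsilon^2}{k}\right].$$
*This holds even if $\mathcal M$ and $p$ are known. The first term remains a lower bound if $x_1,\dots,x_n$ are known too.*

The condition $k\le\epsilon^{-2}$ is the same as $k\le n^{2/(d+2)}$. Under it, $N\le n$ and $\epsilon^4\le\epsilon^2/k$, so the bounds match. The condition also holds for large $n$ whenever $N$ stays bounded. This gives the following.

**Corollary 2.** *Let $k\ge C\log^2n$, with $K,\Lambda,C$ as in Theorem 1(a).*

1. *If $k\le n^{2/(d+2)}$, the minimax root mean square loss is of exact order*
$$\min\{1,(nk\epsilon^2)^{-s/(2s+d)}\}+\epsilon/\sqrt k .$$
2. *As $n\to\infty$ and $\epsilon\to0$, consistent recovery is possible if and only if $n^2\epsilon^{d+2}\to\infty$.*

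The two terms have different origins. There are about $nk$ edges, and the direction of each carries information of order $\epsilon^2$. Thus $N$ is the effective sample size, and the first term is the nonparametric regression rate for that sample size. The second term is the accuracy with which one node can be located from its own edges.

The consequences depend on the dimension.

- For $d=1$, $N=k^3/n$, so the field is recoverable exactly when $k\gg n^{1/3}$.
- For $d=2$, $N=k^2$, so the error in the field is governed by the degree alone.
- For $d\ge3$, polylogarithmic degree already gives a polynomial rate. Up to logarithms it is $n^{-\alpha}$, where $\alpha=\frac1d\min\{1,\frac{(d-2)s}{2s+d}\}$.

## 4 The Recovery Algorithm

We want to compute $u=Tf$, that is, to solve $\mathcal Lu=Pf$. A subset of the nodes, called *anchors*, divides the manifold into cells of size $\epsilon$. Let $L$ be a Laplacian type matrix on the cells, and let $J$ interpolate from cells to $\mathcal M$. The two-grid iteration
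$$c\leftarrow L^{-1}J^*(Pf-\mathcal Lu),\qquad u\leftarrow P\bigl(\beta(u+\tau Jc)+\epsilon^2f\bigr)\tag{3}$$
converges geometrically. The matrix $L$ needs to be correct only up to constant factors, because it does not affect the fixed point.

The algorithm carries out each line of (3) on nodes that have not been used before. Each step is therefore conditionally unbiased. Later rounds receive more nodes, since their noise has less time to decay. This prevents logarithmic losses in the rate.

**Algorithm 1 (Sparse Directed Embedding).**

*Input:* $A$; the numbers $d,s,\epsilon,m_0,m_2$; small tuning constants $\eta_0,\tau$ and large ones $K,C_*$. Put
$$\ell_*=s+d+2,\qquad t_*=\lceil C_*\log n\rceil,\qquad \eta_1=\max\{\epsilon,(1/N+1/n)^{1/(2s+d)}\}.$$

1. **Edges and directions.** For each pair $\{i,j\}$, select $A_{ij}$ or $A_{ji}$ by a fair coin. Let $S_{ij}=S_{ji}$ be the selected entry. If it is 1, set $Y_{ij}=-Y_{ji}=1$ when the selected arc goes from $i$ to $j$. From now on, neighbors are taken in the undirected graph $S$.

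2. **Splitting.** Without looking at the graph, choose disjoint node sets $V_0,W,W'$ of size $\lfloor n/10\rfloor$. For each of three *runs*, choose further disjoint sets $V_t,V_t'$, $1\le t\le t_*$, of size
$$n_t=\left\lfloor\frac n{30}\left(\frac1{t_*}+\frac1{(t_*-t+1)^2}\right)\right\rfloor.$$

3. **Cells.** The anchors are the nodes of $V_0$. For each $\eta\in\{\epsilon,\eta_0,\eta_1\}$, choose a maximal set of *centers* at pairwise distance at least $3\eta/\epsilon$ in the anchor graph. The $\eta$-cell of an anchor is that of its nearest center in this graph. Any other node takes the cells of its lowest-numbered anchor neighbor. Write $\lambda_i$ for the $\epsilon$-cell of $i$. For $\epsilon$-cells, write $a\sim a'$ if their centers are at graph distance at most 5, and define
$$c^{\mathsf T}Lc=\epsilon^d\sum_ac_a^2+\epsilon^{d-2}\sum_{a\sim a'}(c_a-c_{a'})^2 .$$

4. **Coordinates.** Do the following in each run, for each $\eta_0$-cell. Let $\hat u^0_{t,i}$ be the indicator that $i$ belongs to this cell, for all $t$. Let $\hat u^\ell_{0,i}=0$ for $1\le\ell\le\ell_*$. For $t=1,\dots,t_*$ and $1\le \ell\le\ell_*$, compute
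$$z_t^\ell(a)=\frac{\epsilon^{-d-2}}{n_t(n_t-1)}\sum_{i\ne j\in V_t'}S_{ij}\mathbf 1_{\{\lambda_i=a\}}\bigl(\beta\hat u^\ell_{t-1,j}+\epsilon^2\hat u^{\ell-1}_{t-1,j}-\hat u^\ell_{t-1,i}\bigr),\qquad c^\ell_t=L^{-1}z^\ell_t,$$
$$\hat b^\ell_{t,j}=\beta\bigl(\hat u^\ell_{t-1,j}+\tau c^\ell_t(\lambda_j)\bigr)+\epsilon^2\hat u^{\ell-1}_{t-1,j}\qquad(j\in V_t),$$
$$\hat u^\ell_{t,i}=\text{the average of }\hat b^\ell_{t,j}\text{ over the neighbors }j\in V_t\text{ of }i.$$
The last line is computed for $i\in V_{t+1}\cup V'_{t+1}$, or for $i\in W\cup W'$ when $t=t_*$. Collect the values $\hat u^{\ell_*}_{t_*,i}$ over the $\eta_0$-cells, and pad with zeros to a vector in $\mathbb R^K$. The three runs give $\hat\Psi^1_i,\hat\Psi^2_i,\hat\Psi^3_i$.

5. **Local statistics.** For $i\in W$, let $\Gamma_i$ be its set of neighbors in $W'$. Compute
$$\tilde p_i=\frac{|\Gamma_i|}{m_0|W'|\epsilon^d},\qquad \tilde R_i=\frac{2m_0}{m_2\epsilon^2|\Gamma_i|}\sum_{j\in\Gamma_i}Y_{ij}(\hat\Psi^1_j-\hat\Psi^1_i),$$
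$$\tilde G_i=\frac{m_0}{m_2\epsilon^2|\Gamma_i|}\sum_{j\in\Gamma_i}(\hat\Psi^1_j-\hat\Psi^1_i)(\hat\Psi^2_j-\hat\Psi^2_i)^{\mathsf T}.$$

6. **Regression.** For $i\in W$, let $\hat\Psi_i$ be $\hat\Psi^3_i$ truncated to $[0,1]^K$. Within each $\eta_1$-cell, regress $\tilde p_i,\tilde R_i,\tilde G_i$ by least squares on the polynomials of degree less than $s$ in $\hat\Psi_i$. The fitted values are $\hat p_i,\hat R_i,\hat G_i$.

7. **Extension.** Give each node outside $W$ the average of the outputs of its neighbors in $W$. Truncate all entries to $[-n,n]$.

If a step is undefined, for example because an average is empty, the algorithm returns zeros. Its main work is $O(\log n)$ rounds of neighbor averaging and $O(\log n)$ sparse linear systems. It uses $\mathcal M$ and $p$ only through the requirement that the tuning constants be small or large enough.

## 5 Discussion

The model, and the idea of reading the field from the action of the asymmetric kernel on coordinate functions, are due to Perrault-Joncas and Meilă (2011, 2014). The same authors proposed supplementing an embedding with its dual metric (2013). The contributions here are the sharp rate, the threshold for consistency, and the estimator that attains them.

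Among later works, Debaussart-Joniec et al. (2026) is closest in purpose. They recover geometry and drift from Finsler kernels with exactly observed weights. They prove convergence of the graph operators on a given test function when $n\epsilon^{d+2}/\log n\to\infty$. Yuan et al. (2022) need the same scaling for PageRank, and Hashimoto et al. (2015) need a comparable one to recover density and distances from unweighted directed graphs. Theorem 1 works at degree $\log^2 n$, and it includes the error made in estimating the test functions themselves.

For undirected graphs, latent geometry has been reconstructed by Arias-Castro et al. (2021) and Huang et al. (2024), among others. García Trillos et al. (2025) find minimax rates for Laplacian eigenpairs from observed points. Armstrong and Venkatraman (2025) treat sparse Laplacians on Poisson clouds by homogenization. None of these works estimates a vector field.

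Several of our tools are borrowed. The coarse correction in (3) follows the auxiliary space method of Xu (1996); Kornhuber and Yserentant (2016) use a related iteration for rough coefficients. Drawing fresh data at each iteration is a familiar device (see Jain et al., 2013), as is multiplying independent replicates to remove measurement error. The comparison of nonlocal energies is in the style of Burago et al. (2014). Lemma 4 is close to an estimate of Calder et al. (2022), and we prove it by a discrete version of the Bismut formula (Elworthy and Li, 1994). The main new step is Proposition 7: after removing local noise, every fixed bounded linear functional of the coordinate error is of order $n^{-1/2}$, uniformly in the degree.

Some questions remain. We do not claim optimality for $k>n^{2/(d+2)}$, and we have no upper bound below degree $\log^2n$. At bounded degree, Theorem 1(b) rules out recovery for $d\le2$ and leaves $d\ge3$ open. We assume that $d$ and $s$ are known, and we have not tested the algorithm numerically.

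## Appendix: Proof of Theorem 1

### A.1 The transport operator

Write $B(x,a)=\{y\in\mathcal M:|x-y|\le a\}$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$. Let $\mathcal H$ be the same space with inner product $\langle u,\mathcal Lv\rangle$, so that
$$\|\psi\|_{\mathcal H}^2=\|\psi\|^2+\frac{\beta}{2\epsilon^2}\iint w(x,y)(\psi(x)-\psi(y))^2p(x)p(y)\,dx\,dy.$$
We have $I\le\mathcal L\le2\epsilon^{-2}I$, and $P$ is a contraction on $\mathcal H$.

Fix $c_0>0$ such that $h\ge h(0)/2$ on $[0,4c_0^2]$. For each fixed $a$,
$$\epsilon^{-d-2}\iint_{|y-z|\le a\epsilon}(\psi(y)-\psi(z))^2\,dy\,dz\le C_a\|\psi\|_{\mathcal H}^2.\tag{4}$$
To see this, cover $\mathcal M$ with bounded overlap by balls of radius $c_0\epsilon/4$. Two balls within distance $a\epsilon$ are linked by a chain of boundedly many balls in which consecutive ones intersect. Telescope along the chain and average over one point in each ball. For points in consecutive balls, $w\ge c\epsilon^{-d}$.

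In normal coordinates $y=\exp_x(\epsilon u)$, we have $|x-y|^2/\epsilon^2=|u|^2+O(\epsilon^2)$ and $dy=\epsilon^d(1+O(\epsilon^2))du$. Odd terms in $u$ integrate to zero. Taylor expansion therefore gives, uniformly for $F$ bounded in $C^2$ and $\Psi$ bounded in $C^3$,
$$\begin{gathered}q=m_0p+O(\epsilon^2),\qquad PF=F+O(\epsilon^2),\\ \int\pi(x,y)\,\omega(x,y)(\Psi(y)-\Psi(x))\,dy=\frac{m_2\epsilon^2}{2m_0}R(x)+O(\epsilon^4),\\ \int\pi(x,y)(\Psi(y)-\Psi(x))(\Psi(y)-\Psi(x))^{\mathsf T}dy=\frac{m_2\epsilon^2}{m_0}G(x)+O(\epsilon^4).\end{gathered}\tag{5}$$
Similarly, $\mathcal L\phi=\mathcal L_0\phi+O(\epsilon)$ for smooth $\phi$, where $\mathcal L_0\phi=\phi-\frac{m_2}{2m_0}p^{-2}\operatorname{div}(p^2\nabla\phi)$.

**Lemma 3.** *We have*
$$|\nabla P\psi(x)|^2\le C\epsilon^{-2d-2}\iint_{B(x,\epsilon)^2}(\psi(y)-\psi(z))^2\,dy\,dz,\tag{6}$$
$$\|P\psi\|_{H^1}\le C\|\psi\|_{\mathcal H},\qquad\|P\psi\|_{C^1}\le C\epsilon^{-d/2}\|\psi\|_{\mathcal H}.\tag{7}$$
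*Moreover, $\|Tf\|_{H^{j+1}}\le C_j\|f\|_{H^j}$ for every integer $j\ge0$.*

*Proof.* For a smooth vector field $X$ on $\mathcal M$, call $X_x+X_y$ a *diagonal derivative*. Call a smooth kernel $\kappa(x,y)$ *admissible* if it is supported in $|x-y|\le\epsilon$, and it and all its iterated diagonal derivatives are $O(\epsilon^{-d})$ with gradients $O(\epsilon^{-d-1})$. Diagonal derivatives preserve second order vanishing on the diagonal. Applying this to $|x-y|^2$ shows that $w$ is admissible.

If an operator $Q$ has admissible kernel $\kappa$, integration by parts gives
$$XQ=QX+Q',$$
where $Q'$ has the admissible kernel $(X_x+X_y)\kappa+\kappa\operatorname{div}X(y)$. Hence $Q1$ and $q$ have bounded derivatives of every order, and $\pi$ is admissible.

Let $\bar\psi$ be the mean of $\psi$ on $B(x,\epsilon)$. Then
$$\nabla Q\psi(x)=\int\nabla_x\kappa(x,y)(\psi(y)-\bar\psi)\,dy+\bar\psi\,\nabla Q1(x).$$
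Since $P1=1$, this proves (6). With (4), it proves (7) and also $\|Q\psi\|_{H^1}\le C\|\psi\|_{\mathcal H}$.

Let $X^I$ denote products of fields from a fixed finite family spanning the tangent bundle. Repeated commutation gives
$$\|P\psi\|_{H^{j+1}}\le C\sum_{|I|\le j}\|X^I\psi\|_{\mathcal H}.$$
Since $Tf=Pv$ with $v=\mathcal L^{-1}f$, it remains to show that $\|X^Iv\|_{\mathcal H}\le C\|f\|_{H^{|I|}}$. We may take $f$ smooth, in which case $v=\epsilon^2f+\beta Pv$ is smooth.

Consider forms
$$\mathfrak b(v,\phi)=\int a\,v\phi+\epsilon^{-2}\iint\kappa(x,y)(v(x)-v(y))(\phi(x)-\phi(y)),$$
where $\kappa$ is admissible and $a$ has bounded derivatives. They are bounded on $\mathcal H$ by (4), and the inner product of $\mathcal H$ is one of them. Integration by parts gives
$$\mathfrak b(v,X\phi)=-\mathfrak b(Xv,\phi)+\mathfrak b'(v,\phi),$$
with $\mathfrak b'$ of the same type. Testing $\mathcal Lv=f$ against derivatives of $\phi$ therefore yields
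$$|\langle X^Iv,\phi\rangle_{\mathcal H}|\le C\Bigl(\|f\|_{H^{|I|}}+\sum_{|I'|<|I|}\|X^{I'}v\|_{\mathcal H}\Bigr)\|\phi\|_{\mathcal H}.$$
Take $\phi=X^Iv$ and use induction on $|I|$. ∎

**Lemma 4.** $\|\nabla Tf\|_\infty\le C\|f\|_\infty$.

*Proof.* Let $v\in T_x\mathcal M$ with $|v|\le1$, and let $V(y)$ be the projection of $v$ onto $T_y\mathcal M$. Where $\pi>0$, set
$$s_0=v\cdot\nabla_x\log\pi,\qquad s_1=s_0+V\cdot\nabla_y\log\pi+\operatorname{div}V.$$
Differentiation and integration by parts give
$$v\cdot\nabla P\phi(x)=\int\pi\,\phi\,s_0\,dy=\int\pi\,(V\cdot\nabla\phi+\phi\,s_1)\,dy.\tag{8}$$
Taking $\phi=1$ shows that $s_0$ and $s_1$ have mean zero under $\pi(x,\cdot)$.

Since $h$ is smooth, nonnegative and compactly supported, $h'^2\le Ch$. It follows that $\int\pi s_0^2\,dy\le C\epsilon^{-2}$.

For $|x-y|\le\epsilon$, the vector $v-V(y)$ is normal at $y$ and has size $O(\epsilon)$. The normal part of $x-y$ at $y$ is $O(\epsilon^2)$. Hence
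$$(v\cdot\nabla_x+V\cdot\nabla_y)|x-y|^2=O(\epsilon^3).$$
Also $\operatorname{div}V=O(\epsilon)$, since it is the inner product of $v$ with the mean curvature vector at $y$. Finally, $\nabla\log q=\nabla\log p+O(\epsilon)$, by interpolation between (5) and the $C^2$ bound on $q$. Together these give $\int\pi s_1^2\,dy\le C\epsilon^2$.

Run the Markov chain $y_0=x,y_1,\dots,y_t$ with kernel $\pi$, projecting the vector onto the new tangent space at each step. Let $\alpha_j=1-j/t$. At step $j$, split the coefficient $\alpha_{j-1}$ of the gradient term as $1/t+\alpha_j$. Apply the first identity in (8) to the first part and the second identity to the second part. The Markov property gives
$$v\cdot\nabla P^tf(x)=\mathbb E\Bigl[f(y_t)\sum_{j=1}^t\bigl(t^{-1}s_0^{(j)}+\alpha_js_1^{(j)}\bigr)\Bigr],$$
where $s_0^{(j)},s_1^{(j)}$ are evaluated along step $j$. The summands are martingale differences, so
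$$\|\nabla P^tf\|_\infty\le C\Bigl(\frac1{\epsilon\sqrt t}+\epsilon\sqrt t\Bigr)\|f\|_\infty.$$
Summing in (2) proves the lemma. ∎

### A.2 The anchors

After step 1, and given the points, the $S_{ij}$ for $i<j$ are independent with means $h(|x_i-x_j|^2/\epsilon^2)$. Given also $S$, the directions of distinct edges are independent, and $Y_{ij}$ has mean $\omega(x_i,x_j)$.

Since $n_t\epsilon^d\ge ck/\log n$, Chernoff bounds and a covering argument show that the following event $\mathcal G$ has probability at least $1-n^{-10}$.

- Every ball of radius $c_0\epsilon/4$ contains an anchor, and any two anchors within distance $c_0\epsilon$ have a common anchor neighbor.
- Every ball of radius $3\epsilon$ contains at most $Ck$ nodes.
- Every node has at least $c|V|\epsilon^d$ neighbors in each set $V$ of step 2.

Until the end of A.4 we condition on the positions of the anchors and on their undirected graph, and we assume the first item.

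The graph distance between anchors $i,j$ is at least $|x_i-x_j|/\epsilon$. By subdividing a geodesic, it is at most $2\lceil2\operatorname{dist}_{\mathcal M}(x_i,x_j)/(c_0\epsilon)\rceil$. Thus the centers at scale $\eta$ are $c\eta$-separated, and there are at most $C\eta^{-d}$ of them. Every node is within $4\eta$ of the center of its $\eta$-cell.

A *fresh node at $x$* is an additional node, joined to each node $j$ independently with probability $h(|x-x_j|^2/\epsilon^2)$. For the analysis, a node with no anchor neighbor takes the cells of its nearest anchor. This changes nothing on $\mathcal G$.

Let $f_b(x)$ be the probability that a fresh node at $x$ belongs to the $b$-th $\eta_0$-cell. Our target embedding is
$$\Psi=(T^{\ell_*}f_b)_{b\le K}\in[0,1]^K.$$

**Lemma 5.** *If $\eta_0$ is small enough, then $\Psi\in\mathcal E(K,\Lambda)$ for constants $K,\Lambda$. Every $F\in C^s(\mathcal M)$ can be written as $F^\sharp\circ\Psi$, with $\|F^\sharp\|_{C^s(\mathbb R^K)}\le C\|F\|_{C^s}$.*

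*Proof.* By Lemma 3 and Sobolev embedding, $T^{\ell_*}:L^2\to C^{s+1}$ is uniformly bounded. This bounds $\Psi$.

For smooth $\phi$ we have $T\mathcal L_0\phi=T\mathcal L\phi+O(\epsilon)=\phi+O(\epsilon)$ in the uniform norm. Let $\iota:\mathcal M\to\mathbb R^D$ be the inclusion, and put $\phi_0=\mathcal L_0^{\ell_*}\iota$. Then $T^{\ell_*}\phi_0-\iota$ is $O(\epsilon)$ in $C^0$. By interpolation it is $O(\sqrt\epsilon)$ in $C^1$.

Let $Q:\mathbb R^K\to\mathbb R^D$ be the linear map sending the $b$-th basis vector to the value of $\phi_0$ at the $b$-th center (and the padding coordinates to zero). The $f_b$ form a partition of unity with supports of diameter $O(\eta_0)$. Hence $\|Qf-\phi_0\|_\infty\le C\eta_0$, and
$$\|Q\Psi-\iota\|_{C^1}\le C(\eta_0+\sqrt\epsilon),$$
with $C$ independent of $\eta_0$. For small $\eta_0$ this gives $|Q\Psi(x)-Q\Psi(y)|\ge|x-y|/2$, which proves the first claim.

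Let $\mathrm{pr}$ be the nearest point projection onto $\mathcal M$. The map $\Theta=\mathrm{pr}\circ Q\circ\Psi$ is $C^1$-close to the identity and bounded in $C^{s+1}$. It is therefore a diffeomorphism whose inverse is bounded in $C^{s+1}$. Take $F^\sharp=F\circ\Theta^{-1}\circ\mathrm{pr}\circ Q$, multiplied by a cutoff. ∎

Let $\chi_a(x)$ be the probability that a fresh node at $x$ has $\epsilon$-cell $a$, and let $o_a$ be the position of its center. Define
$$Jc=\sum_ac_a\chi_a,\qquad(J^*\psi)_a=\langle\chi_a,\psi\rangle,\qquad\|c\|_L^2=c^{\mathsf T}Lc,$$
$$\gamma_c(x)=\max\{|c_a|+|c_a-c_{a'}|/\epsilon:\ o_a,o_{a'}\in B(x,6\epsilon)\}.$$
Two centers in this maximum are joined by an anchor path of bounded length. Successive cells along that path are equal or adjacent under $\sim$. Since the centers are $c\epsilon$-separated, it follows that
$$\|\gamma_c\|\le C\|c\|_L,\qquad\|\gamma_c\|_\infty\le C\epsilon^{-d/2}\|c\|_L,\qquad\|Jc\|_{\mathcal H}\le C\|c\|_L.\tag{9}$$
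For the last bound, note that $Jc(x)-Jc(y)$ is an average of differences $c_a-c_{a'}$.

**Lemma 6.** *Let $\mathcal C=JL^{-1}J^*\mathcal L$. For small fixed $\tau$, the operator $\beta P(I-\tau\mathcal C)$ has norm at most a constant $\theta_0<1$ on $\mathcal H$.*

*Proof.* The operator $\mathcal C$ is self-adjoint on $\mathcal H$, and
$$\langle\mathcal Ce,e\rangle_{\mathcal H}=\sup_{c\ne0}\frac{\langle e,Jc\rangle_{\mathcal H}^2}{\|c\|_L^2}.$$
By (9), we can choose $\tau$ so that $0\le\tau\mathcal C\le I$. Put $e'=(I-\tau\mathcal C)e$ and $\Delta=\tau\langle\mathcal Ce,e\rangle_{\mathcal H}$. Then
$$\|e'\|_{\mathcal H}^2\le\|e\|_{\mathcal H}^2-\Delta,\qquad\|e-e'\|_{\mathcal H}^2\le\Delta.$$

Next, $\langle\psi,(I+P)\psi\rangle=\frac12\iint w\,(\psi(x)+\psi(y))^2p(x)p(y)\ge c\|\psi\|^2$. To see this, square the identity
$$2\psi(x)=(\psi(x)+\psi(y))+(\psi(x)+\psi(z))-(\psi(y)+\psi(z))$$
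and average over $y,z\in B(x,c_0\epsilon)$. Since $I-\beta^2P^2=\epsilon^2\mathcal L(I+\beta P)$, we obtain
$$\|\beta Pe'\|_{\mathcal H}^2\le\|e\|_{\mathcal H}^2-\Delta-c\epsilon^2\|\mathcal Le'\|^2.\tag{10}$$

Let $v_a$ be the mean of $e$ on $B(o_a,\epsilon)$. Jensen's inequality and (4) give $\|v\|_L+\epsilon^{-1}\|e-Jv\|\le C\|e\|_{\mathcal H}$. Therefore
$$\|e\|_{\mathcal H}^2=\langle e,Jv\rangle_{\mathcal H}+\langle\mathcal Le,e-Jv\rangle\le C\|e\|_{\mathcal H}\bigl(\sqrt\Delta+\epsilon\|\mathcal Le\|\bigr).$$
Also $\epsilon\|\mathcal Le\|\le\epsilon\|\mathcal Le'\|+\sqrt{2\Delta}$. So the decrease in (10) is at least $c\|e\|_{\mathcal H}^2$. ∎

### A.3 One run

For a random element $e$ of a Hilbert space, define the weak norm
$$[e]=\sup_{\|\phi\|\le1}\bigl(\mathbb E\langle e,\phi\rangle^2\bigr)^{1/2},$$
where $\phi$ is deterministic. We use $\mathcal H$ for functions and $\|\cdot\|_L$ for vectors indexed by cells. A deterministic linear operator $Q$ satisfies $[Qe]\le\|Q\|[e]$.

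We make one more convention for the analysis. An empty average in step 4 is replaced by its population value $Pb_t(x)$, defined in the proof below. Again nothing changes on $\mathcal G$.

**Proposition 7.** *If $C_*$ is large enough, each coordinate of the output of a run at a fresh node has the form*
$$\hat\Psi(x)=\Psi(x)+P\delta(x)+Z(x).$$
*The random function $\delta$ is common to all fresh nodes, and*
$$[\delta]\le Cn^{-1/2},\qquad\mathbb EZ(x)^2\le C\epsilon^2/k,\qquad\mathbb EZ(x)Z(y)=0\ \text{ if }|x-y|>2\epsilon.$$

*Proof.* Fix a source $f=f_b$ and put $u^\ell=T^\ell f$. These functions satisfy
$$\mathcal Lu^\ell=Pu^{\ell-1},\qquad u^\ell=P(\beta u^\ell+\epsilon^2u^{\ell-1}).$$
For $\ell\ge1$ they are bounded and uniformly Lipschitz, by Lemma 4.

Let $\mathcal F_t$ be generated by the positions of, and the undirected edges among, $V_0,V_1,V_1',\dots,V_t,V_t'$. Define $\mathcal F_t'$ in the same way, omitting $V_t$. Let $\hat u_t^\ell(x)$ and $\hat b_t^\ell(x)$ be the values that step 4 assigns to a fresh node at $x$. Put
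$$u^\ell_t(x)=\mathbb E[\hat u^\ell_t(x)\mid\mathcal F_t],\qquad b^\ell_t(x)=\mathbb E[\hat b^\ell_t(x)\mid\mathcal F_t'],\qquad e_t^\ell=u_t^\ell-u^\ell.$$
Thus $e^0_t=0$. A symbol without the index $\ell$ denotes the vector of components $1\le\ell\le\ell_*$.

For a quantity $\hat v$ attached to fresh nodes, define its roughness by
$$\varrho(\hat v)=\sup_x(\mathbb E|\hat v(x)|^2)^{1/2}+\epsilon^{-1}\sup_{|x-y|\le2\epsilon}(\mathbb E|\hat v(x)-\hat v(y)|^2)^{1/2},$$
where the second term uses two distinct fresh nodes. Set
$$k_t=n_t\epsilon^d,\qquad g_t=1+\varrho(\hat u_{t-1})+\epsilon^{-d/2}[e_{t-1}].$$
We bound the noise of round $t$ in terms of $g_t$, and then bound $g_t$.

*Step 1: the coarse correction.* Given $\mathcal F_{t-1}$, the nodes of $V_t'$, with their cells and values, are independent and identically distributed. Given also $x_i$, the cell $\lambda_i$ is independent of $\hat u^\ell_{t-1,i}$ for $\ell\ge1$, because they use disjoint sets of edges. Hence
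$$\bar c_t^\ell:=\mathbb E[c_t^\ell\mid\mathcal F_{t-1}]=L^{-1}J^*(Pu_{t-1}^{\ell-1}-\mathcal Lu^\ell_{t-1})=L^{-1}J^*(Pe_{t-1}^{\ell-1}-\mathcal Le^\ell_{t-1}).\tag{11}$$
By (9), $[\bar c_t]\le C[e_{t-1}]$.

Fix $v$ with $\|v\|_L\le1$. Abbreviate $v_i=v(\lambda_i)$, $\hat u_i=\hat u^\ell_{t-1,i}$ and $\hat f_i=\hat u^{\ell-1}_{t-1,i}$. Then $v^{\mathsf T}Lc_t^\ell=v\cdot z_t^\ell$ is the average over pairs in $V_t'$ of
$$\Phi_{ij}=\frac{S_{ij}}{2\epsilon^d}\Bigl(v_i(\hat f_j-\hat u_j)+v_j(\hat f_i-\hat u_i)-\frac{(v_i-v_j)(\hat u_i-\hat u_j)}{\epsilon^2}\Bigr).$$
On an edge, $|v_i|$, $|v_j|$ and $|v_i-v_j|/\epsilon$ are at most $\gamma_v(x_i)$. The function $\gamma_v$ is deterministic, so (9) gives
$$\mathbb E\Phi_{ij}^2\le C\epsilon^{-d}g_t^2.$$
Given node $i$, the edge $ij$ has probability at most $C\epsilon^d$. By Cauchy–Schwarz,
$$\mathbb E\bigl(\mathbb E[\Phi_{ij}\mid\mathcal F_{t-1},\text{node }i]\bigr)^2\le Cg_t^2.$$
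Terms with disjoint pairs are conditionally independent. The expected conditional variance of the average is therefore at most $Cg_t^2(n_t^{-1}+\epsilon^{-d}n_t^{-2})$. Since $k_t\ge1$,
$$[c_t-\bar c_t]\le Cg_t/\sqrt{n_t}.\tag{12}$$

Now put
$$\delta_t^\ell=b_t^\ell-(\beta u^\ell+\epsilon^2u^{\ell-1})=\beta(e^\ell_{t-1}+\tau Jc_t^\ell)+\epsilon^2e_{t-1}^{\ell-1}.$$
Then $Pb_t=u+P\delta_t$, and
$$[c_t]+[\delta_t]\le C\bigl([e_{t-1}]+g_t/\sqrt{n_t}\bigr)\le C\epsilon^{d/2}g_t.\tag{13}$$

*Step 2: neighbor averaging.* By (9), the functionals $c\mapsto c_a$ and $c\mapsto(c_a-c_{a'})/\epsilon$, for nearby cells, have norm at most $C\epsilon^{-d/2}$. The cells of fresh nodes are independent of $c_t$. So (13) gives $\varrho(\hat b_t)\le Cg_t$. The rough source $\hat u^0$ causes no difficulty here, because it is bounded and enters with the factor $\epsilon^2$.

Let $Z_t(x)=\hat u_t(x)-Pb_t(x)$. Condition on $\mathcal F_t'$ and on the index set of the neighbors of the fresh node in $V_t$. These neighbors are then independent, with positions drawn from $\pi(x,\cdot)$, and their values $\hat b_t$ have mean $Pb_t(x)$. Their number $\nu$ is binomial and independent of $\mathcal F_t'$, and $\mathbb E[\nu^{-1};\nu\ge1]\le C/k_t$. Writing the variance of one value as half the mean square difference of two, we get
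$$\mathbb E|Z_t(x)|^2\le C\epsilon^2g_t^2/k_t.\tag{14}$$
If $|x-y|>2\epsilon$, the two neighbor sets are disjoint. Conditioning on both shows that $\mathbb E Z_t^\ell(x)Z_t^\ell(y)=0$.

Put $\zeta_t(x)=\mathbb E[Z_t(x)\mid\mathcal F_t]$. Distinct fresh nodes are independent given $\mathcal F_t$, so $\mathbb E\zeta^\ell_t(x)\zeta^\ell_t(y)=\mathbb EZ^\ell_t(x)Z^\ell_t(y)$. The Schur test now gives
$$\mathbb E\langle\zeta^\ell_t,\mathcal L\phi\rangle^2\le C\epsilon^{d+2}g_t^2k_t^{-1}\|\mathcal L\phi\|^2\le Cg_t^2n_t^{-1}\|\phi\|_{\mathcal H}^2.$$
That is,
$$[\zeta_t]\le Cg_t/\sqrt{n_t}.\tag{15}$$

*Step 3: the recursion.* We have $e_t=P\delta_t+\zeta_t$. Substituting (11),
$$e_t=\mathbf Me_{t-1}+\beta\tau PJ(c_t-\bar c_t)+\zeta_t.$$
Here $\mathbf M$ is deterministic and block lower bidiagonal. Its diagonal blocks are the contraction of Lemma 6. Its subdiagonal blocks are $\beta\tau PJL^{-1}J^*P+\epsilon^2P$, which are uniformly bounded. The number of blocks is fixed, so $\|\mathbf M^t\|\le C\theta^t$ for a constant $\theta\in(\theta_0,1)$.

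Since $[e_0]\le C$, (12) and (15) give
$$[e_t]\le C\theta^t+C\sum_{j\le t}\theta^{t-j}g_j/\sqrt{n_j}.\tag{16}$$
Apply (7), (13) and (14) to the decomposition $\hat u_t=u+P\delta_t+Z_t$. Since $u$ is Lipschitz,
$$\varrho(\hat u_t)\le C\bigl(1+\epsilon^{-d/2}[e_{t-1}]+g_t/\sqrt{k_t}\bigr).$$
Combining the last two bounds,
$$g_{t+1}\le C(1+\epsilon^{-d/2}\theta^t)+C\sum_{j\le t}\theta^{t-j}g_j/\sqrt{k_j}.$$
We have $g_1\le C\epsilon^{-d/2}$ and $\min_jk_j\to\infty$. Induction therefore gives
$$g_t\le C(1+\epsilon^{-d/2}\theta^{t/2}).$$

Choose $C_*$ so that $\theta^{t_*}\le1/n$. Since $\epsilon^{-d}\le n$, we get $g_{t_*}\le C$. Insert the bound on $g_j$ into (16), and use $n_j^{-1/2}\le C(t_*-j+1)n^{-1/2}$. The resulting series converges, and $[e_{t_*-1}]\le Cn^{-1/2}$. Finally $n_{t_*}\ge cn$, so (13) and (14) prove the proposition with $\delta=\delta_{t_*}^{\ell_*}$ and $Z=Z_{t_*}^{\ell_*}$. ∎

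**Lemma 8.** *Each coordinate of the output of a run satisfies*
$$\mathbb E|\hat\Psi(x)-\hat\Psi(y)|^2\le C\epsilon^2\quad(|x-y|\le\epsilon),\tag{17}$$
$$\int\mathbb E|\hat\Psi(x)-\Psi(x)|^2dx\le C\Bigl(\frac{\epsilon^2}k+\frac{\log n}n\Bigr).\tag{18}$$
*Fix positions for $W\cup W'$ with at most $Ck$ points in each ball of radius $3\epsilon$. Write $\varepsilon_i=\hat\Psi(x_i)-\Psi(x_i)$. For deterministic coefficients $a_{ij}$, supported on pairs $i\in W$, $j\in W'$ with $|x_i-x_j|\le\epsilon$,*
$$\mathbb E\Bigl(\sum_{i,j}a_{ij}\frac{\varepsilon_j-\varepsilon_i}{\epsilon}\Bigr)^2\le Ck\sum_{i,j}a_{ij}^2.\tag{19}$$

*Proof.* By (7) and Proposition 7, $\mathbb E|\nabla P\delta(x)|^2\le C/k$ for every $x$. Together with the bound on $Z$, this gives (17).

For (18), expand $P\delta$ in Laplace–Beltrami eigenfunctions, with eigenvalues $\nu_j$. By (7), the $j$-th coefficient has second moment at most $C/(n(1+\nu_j))$. By Weyl's law, the modes with $\nu_j\le\epsilon^{-2}$ contribute at most $C(\epsilon^{2-d}+\log n)/n$. The other modes contribute at most $C\epsilon^2\mathbb E\|\nabla P\delta\|^2\le C\epsilon^2/k$, and so does $Z$.

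For (19), treat $P\delta$ and $Z$ separately. Integrate (6) along geodesics, and use (4) and the bound on the number of points per ball. Summing over the allowed pairs gives
$$\sum_{i,j}\epsilon^{-2}(P\psi(x_j)-P\psi(x_i))^2\le Ck^2\epsilon^{-d}\|\psi\|_{\mathcal H}^2=Cnk\|\psi\|_{\mathcal H}^2.$$
The contribution of $P\delta$ is thus a deterministic linear functional of $\delta$, with squared norm at most $Cnk\sum a_{ij}^2$. Now use $[\delta]^2\le C/n$.

The matrix $\mathbb EZ(x_i)Z(x_j)$ has at most $Ck$ nonzero entries per row, each of size at most $C\epsilon^2/k$. Its norm is therefore at most $C\epsilon^2$. Each node occurs in at most $Ck$ pairs, so the coefficients of the variables $Z(x_i)$ have squared sum at most $Ck\epsilon^{-2}\sum a_{ij}^2$. This proves (19). ∎

### A.4 Proof of the upper bound

By the truncation in step 7, the complement of $\mathcal G$ contributes $O(n^{-8})$ to the risk. In each conditional estimate below, we use only the part of $\mathcal G$ that is determined by the conditioning variables. We evaluate the loss at the embedding of Lemma 5.

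Let $F$ be a scalar component of $R$, $G$ or $p$, and let $\tilde F_i$ be its statistic from step 5. Then $\|F\|_{C^s}\le C$. Step 6 applies an orthogonal projection $\Pi$ on $\mathbb R^W$, of rank at most $C\eta_1^{-d}$.

Condition on the positions and cells of $W$, and on run 3 together with its edges to $W$. This fixes $\Pi$. By (5),
$$\tilde F_i=F(x_i)+O(\epsilon^2)+\xi_i^1+\xi_i^2+\xi_i^3,$$
where the three errors are defined as follows.

- $\xi^1$ is the difference made by replacing $Y_{ij}$ with $\omega(x_i,x_j)$.
- $\xi^2$ is the difference made by then replacing $\hat\Psi^1$ and $\hat\Psi^2$ with $\Psi$.
- $\xi^3$ is the deviation of the resulting statistic from its population value in (5). For an empty average it is zero.

Put $\sigma^2=1+1/(k\epsilon^2)$. We claim that each error satisfies, for every $v\in\mathbb R^W$,
$$\mathbb E\bigl[(v\cdot\xi)^2\mathbf 1_{\mathcal G}\bigr]\le C\sigma^2|v|^2.\tag{20}$$

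For $\xi^1$ and $\xi^2$, condition also on the positions of $W'$ and on the sets $\Gamma_i$, which have $|\Gamma_i|\ge ck$. Runs 1 and 2 remain independent, and Lemma 8 applies to each.

The error $\xi^1$ occurs only for $R$. Directions of distinct edges are conditionally independent, so the $\xi_i^1$ are centered and uncorrelated. By (17), their variances are at most $C/(k\epsilon^2)$. This proves (20) for $\xi^1$.

For $\xi^2$ in the case of $R$, apply (19) with $a_{ij}=v_iS_{ij}\omega(x_i,x_j)/(\epsilon|\Gamma_i|)$. These coefficients satisfy $\sum a_{ij}^2\le C|v|^2/k$.

For $\xi^2$ in the case of $G$, write $\Delta$ for the difference along an edge. The error in the product is
$$(\Delta\hat\Psi^1-\Delta\Psi)(\Delta\hat\Psi^2)^{\mathsf T}+\Delta\Psi\,(\Delta\hat\Psi^2-\Delta\Psi)^{\mathsf T}.$$
The second term is handled as for $R$. For the first, condition on run 2 and apply (19) to run 1. By (17), the coefficients satisfy $\mathbb E\sum a_{ij}^2\le C|v|^2/k$.

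For $\xi^3$ in the cases of $R$ and $G$, the averaged terms are bounded. The argument for (14) shows that the $\xi^3_i$ are centered, have variance at most $C/k$, and are uncorrelated at distance greater than $2\epsilon$. The Schur test gives (20).

For $\xi^3$ in the case of $p$, sum over the independent nodes $j\in W'$. Cauchy–Schwarz gives
$$\mathbb E(v\cdot\xi^3)^2\le\frac{Cn}{k^2}\,\mathbb E\Bigl(\sum_iv_iS_{ij}\Bigr)^2\le\frac{Cn}{k^2}\,k\epsilon^d|v|^2=C|v|^2.$$

This proves (20). Summing it over an orthonormal basis of the range of $\Pi$ bounds the expected squared norm of the projected errors by $C\sigma^2\eta_1^{-d}$.

It remains to approximate $F$ in the range of $\Pi$. On each cell, take the Taylor polynomial of degree $s-1$ of the extension $F^\sharp$ from Lemma 5, at the image of the center. Since $\hat\Psi_i\in[0,1]^K$, its value at $\hat\Psi_i$ differs from $F(x_i)$ by at most
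$$C\bigl(\eta_1^s+|\hat\Psi_i-\Psi(x_i)|\bigr).$$
By (18), the mean square error over $W$ of all four outputs is therefore at most
$$C\Bigl(\eta_1^{2s}+\frac{\sigma^2}{n\eta_1^d}+\frac{\epsilon^2}k+\frac{\log n}n+\epsilon^4\Bigr).$$
Since $\sigma^2/n=1/N+1/n$ and $s\ge2$, this is the bound in Theorem 1(a).

Finally consider step 7. On $\mathcal G$, every node has at least $ck$ neighbors in $W$ and at most $Ck$ neighbors in total. Averaging therefore increases the sum of squared errors by at most a constant factor. For $F$ a component of $\Psi,R,G$ or $p$, the neighbor average of the true values differs from $PF(x_i)$ by $O(\epsilon/\sqrt k)$ in root mean square. Also $PF=F+O(\epsilon^2)$ by (5). The same bound thus holds over all nodes. ∎

### A.5 Proof of the lower bound

We prove the two terms separately, by the methods of Assouad and Fano (Tsybakov, 2009).

*The vector field.* Let $\eta=\kappa\min\{1,N^{-1/(2s+d)}\}$, with $\kappa$ a small constant. Choose at least $c\eta^{-d}$ disjoint balls of radius $\eta$. On ball $a$, choose a smooth tangent field $\phi_a$ supported there, with $\|\phi_a\|_{C^s}\le C\eta^{-s}$ and $|\phi_a|\le1$. Require $|\phi_a|=1$ on the concentric ball of half the radius, which we call the inner ball. For bits $\vartheta_a\in\{0,1\}$, put
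$$\mathbf r_\vartheta(x,y)=\tfrac12\kappa\eta^s\sum_a\vartheta_a(\phi_a(x)+\phi_a(y)).$$
For small $\kappa$, these fields belong to the model.

Changing one bit changes $\omega(x,y)$ by at most $C\eta^s\epsilon$, and only when $x$ or $y$ lies in the corresponding ball. The Kullback–Leibler divergence between the laws (1) for $\omega$ and $\omega'$ is at most $Ch\,(\omega-\omega')^2$. The divergence between the joint laws of the positions and the graph is therefore at most
$$Cn^2\epsilon^d\eta^d\cdot\eta^{2s}\epsilon^2=CN\eta^{2s+d}\le\tfrac12.$$
By Pinsker's inequality, when the bits are uniform, any guess of $\vartheta_a$ is wrong with probability at least $1/4$.

Given an estimator, guess $\vartheta_a=1$ if more than half the nodes in the inner ball have $|\hat R_i|\ge\kappa\eta^s/(2\Lambda)$. Every $\Psi\in\mathcal E(K,\Lambda)$ satisfies $|d\Psi\,v|\ge|v|/\Lambda$. So, whichever $\Psi$ is used in the loss, a wrong guess forces an error of at least $\kappa\eta^s/(2\Lambda)$ on at least half of these nodes.

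Since $N\le n$, we have $n\eta^d\ge cn^{2s/(2s+d)}$. With probability tending to one, every inner ball then contains at least $cn\eta^d$ nodes. Summing over the balls gives $\sup_{\mathbf r}\mathbb E\,\mathrm{Loss}^2\ge c\eta^{2s}$, even when the positions are known.

*The positions.* Take $\mathbf r=0$ and $\eta=\kappa\epsilon/\sqrt k$, with a new small constant $\kappa$. Choose a chart in which $p\,dx$ is Lebesgue measure; this can be done by replacing one coordinate with an integral of the density. Cut a fixed cube in this chart into an even number of equal slabs, of width comparable to $\eta$.

Let $z\mapsto z'$ exchange adjacent slabs in pairs by translation, and fix all points outside the cube. This map preserves $p\,dx$. It moves each point of the cube by a distance comparable to $\eta$.

Draw independent $z_i\sim p$ and uniform bits $\vartheta_i$. Set $x_i=z_i$ if $\vartheta_i=0$, and $x_i=z_i'$ otherwise. The $x_i$ are independent with density $p$, as the model requires. Call $i$ *active* if $z_i$ lies in the cube. With probability tending to one, at least $c_1n$ indices are active.

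Let $\mathbb P$ be the law of $(z,\vartheta,A)$. Let $\mathbb Q$ be the law in which each edge probability is replaced by its average over the four values of $(\vartheta_i,\vartheta_j)$. Under $\mathbb Q$, the bits are independent of $(z,A)$.

Let $a$ be one of the four probabilities for a pair, and $\bar a$ their average. Since $\sqrt h$ is Lipschitz, $|\sqrt a-\sqrt{\bar a}|\le C\eta/\epsilon$. Also $a\le4\bar a$ and $\bar a\le1/2$. The divergence for this pair is thus at most
$$\frac{(a-\bar a)^2}{\bar a(1-\bar a)}\le C\eta^2/\epsilon^2,$$
and it vanishes unless $|z_i-z_j|\le2\epsilon$. Hence
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le Cnk\eta^2/\epsilon^2=C\kappa^2n.$$

Choose a $c_2\eta$-net of $\mathcal E(K,\Lambda)$ in the uniform norm, contained in that class. By the Kolmogorov–Tikhomirov entropy bound for $C^{s+1}$ balls, the logarithm of its size is at most $C(c_2\eta)^{-d/(s+1)}$. This is $o(n)$, because $\eta\ge\kappa\epsilon^2$, $\epsilon^{-d}\le n$ and $s\ge2$.

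For each $\Psi$ in the net, guess $\vartheta_i$ according to which of $\Psi(z_i)$ and $\Psi(z_i')$ is closer to $\hat\Psi_i$. Let $\mathcal S$ be the event that at least $c_1n$ indices are active and some member of the net guesses at least three quarters of the active bits correctly. Hoeffding's inequality and a union bound give $\mathbb Q(\mathcal S)\le e^{-c_1n/8+o(n)}$. By Fano's inequality,
$$\mathbb P(\mathcal S)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q(\mathcal S))}\le\frac14$$
for small $\kappa$.

If $\mathrm{Loss}<c_2\eta$, some member of the net has root mean square position error at most $2c_2\eta$. Each wrong active guess forces a position error of at least $c\eta/\Lambda$ at that node. For small $c_2$, there are then fewer than $c_1n/4$ wrong active guesses. So $\mathcal S$ occurs whenever $\mathrm{Loss}<c_2\eta$ and at least $c_1n$ indices are active.

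It follows that $\mathrm{Loss}\ge c_2\eta$ with probability at least $1/2$. This gives the term $c\epsilon^2/k$ and completes the proof. ∎

## References

Arias-Castro, E., Channarond, A., Pelletier, B. and Verzelen, N. (2021). On the estimation of latent distances using graph distances. *Electronic Journal of Statistics* 15.

Armstrong, S. and Venkatraman, R. (2025). Optimal convergence rates for the spectrum of the graph Laplacian on Poisson point clouds. *Foundations of Computational Mathematics*.

Burago, D., Ivanov, S. and Kurylev, Y. (2014). A graph discretization of the Laplace–Beltrami operator. *Journal of Spectral Theory* 4.

Calder, J., García Trillos, N. and Lewicka, M. (2022). Lipschitz regularity of graph Laplacians on random data clouds. *SIAM Journal on Mathematical Analysis* 54.

Coifman, R. and Lafon, S. (2006). Diffusion maps. *Applied and Computational Harmonic Analysis* 21.

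Debaussart-Joniec, G., Blanchard, T. and Kalogeratos, A. (2026). A Finslerian approach for embedding directed data. arXiv:2609.37649.

Elworthy, K. D. and Li, X.-M. (1994). Formulae for the derivatives of heat semigroups. *Journal of Functional Analysis* 125.

García Trillos, N., Li, C. and Venkatraman, R. (2025). Minimax rates for the estimation of eigenpairs of weighted Laplace–Beltrami operators on manifolds. Preprint.

Hashimoto, T., Sun, Y. and Jaakkola, T. (2015). Metric recovery from directed unweighted graphs. *AISTATS*. arXiv:1411.5720.

Huang, H., Jiradilok, P. and Mossel, E. (2024). Reconstructing the geometry of random geometric graphs. *COLT*.

Jain, P., Netrapalli, P. and Sanghavi, S. (2013). Low-rank matrix completion using alternating minimization. *STOC*.

Kornhuber, R. and Yserentant, H. (2016). Numerical homogenization of elliptic multiscale problems by subspace decomposition. *Multiscale Modeling & Simulation* 14.

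Perrault-Joncas, D. and Meilă, M. (2011). Directed graph embedding: an algorithm based on continuous limits of Laplacian-type operators. *NIPS*.

Perrault-Joncas, D. and Meilă, M. (2013). Non-linear dimensionality reduction: Riemannian metric estimation and the problem of geometric discovery. Preprint.

Perrault-Joncas, D. and Meilă, M. (2014). Estimating vector fields on manifolds and the embedding of directed graphs. arXiv:1406.0013.

Ting, D., Huang, L. and Jordan, M. (2010). An analysis of the convergence of graph Laplacians. *ICML*.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.

Xu, J. (1996). The auxiliary space method and optimal multigrid preconditioning techniques for unstructured grids. *Computing* 56.

Yuan, A., Calder, J. and Osting, B. (2022). A continuum limit for the PageRank algorithm. *European Journal of Applied Mathematics* 33. arXiv:2001.08973.
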